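# THE DECISION LOSS OF k-MEANS AND OF ITS SEEDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Decision-Focused Clustering (DFC) serves many linear optimization problems with $K$ shared decisions. Its algorithm starts from k-means and is guaranteed only to do no worse than that start. We ask how good the start is. For bounded cost vectors in fixed dimension $d\ge4$, we show that an optimal k-means solution has worst-case decision loss $\Theta(K^{-(d+2)/(d(d+1))})$. This rate occurs for every polytope with at least two vertices, and there are instances at this rate on which the DFC algorithm never moves. The unrefined k-means++ seeds do polynomially better. Their worst-case loss is $\Theta(K^{-2/d})$ over all convex feasible regions and $\Theta(K^{-1/2-1/d})$ for each fixed polytope. We also determine both rates for strongly convex regions, where the seeds again win. Finally, we prove that refining the seeds by Lloyd's iterations can erase their advantage, up to a factor $\log^2K$.

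## 1 INTRODUCTION

A platform that can afford only $K$ distinct decisions must choose which cost vectors to optimize for. Anonymous (2027) formulate this task as Decision-Focused Clustering and give an alternating algorithm for it. In that work, k-means is both the baseline and the initializer. The statistical guarantees concern exact minimizers, which are NP-hard to compute. For the algorithm that is actually run, the guarantee is that its loss never exceeds the decision loss of k-means, a quantity that is left unquantified.

We determine the worst-case order of this quantity. We then ask whether solving the k-means problem more accurately gives a better start. In the worst case it gives a worse one.

**Why should optimizing k-means hurt?** Consider a thin layer of instances that straddles the boundary between two decision regions. Most of its mass lies on one side. If the layer is too thin for k-means to split it across its thickness, every centroid falls on the heavier side. The decision needed on the other side is then never computed. Sampled representatives do not all make this mistake, and one representative on the lighter side can serve distant instances along the boundary. Our contributions are the following:

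- We find the sharp worst-case decision loss of optimal k-means and show that the DFC algorithm need not reduce it.
- We find the sharp rates for k-means++ seeding, which are polynomially better in each column of Table 1.
- We show that Lloyd's iterations can turn good seeds into poor representatives, for every polytope with at least two vertices.

Table 1: Worst-case decision loss is $\Theta(K^{-\beta})$, with $\beta$ as shown. The last row is the classical benchmark.

| Representatives | Any fixed polytope | All convex regions | Strongly convex regions |
|---|---|---|---|
| Optimal k-means | $\frac{d+2}{d(d+1)}$ | $\frac{d+2}{d(d+1)}$ | $\frac2d$ |
| k-means++ seeds | $\frac12+\frac1d$ | $\frac2d$ | $\frac{2(d+2)}{d(d+1)}$ |
| Optimal DFC | zero loss for large $K$ | $\frac2{d-1}$ | $\frac2{d-1}$ |

**Literature review.** The decision loss is the SPO regret of Elmachtoub & Grigas (2022), and choosing $K$ shared decisions is a segmentation problem in the sense of Kleinberg et al. (2004). The benchmark exponent $2/(d-1)$ comes from polytope approximation (Bronshtein & Ivanov, 1975). Boutoille & Pagès (2026) obtain asymptotics for quantizers tailored to a smooth Bregman divergence. Our representatives are chosen without knowledge of the loss, which may be nonsmooth.

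The closest results concern the weak error of k-means, that is, the error in $\mathbb Eh(c)$ when $c$ is replaced by its centroid. The standard bounds are $O(K^{-1/d})$ for Lipschitz $h$ and $O(K^{-2/d})$ when $\nabla h$ is Lipschitz (Pagès, 1998). The second already gives our strongly convex upper bound for k-means when costs are bounded away from zero. Lemaire et al. (2020) prove a second-order rate for Lipschitz convex functions in dimension one, under assumptions on the density. For general distributions and nonsmooth convex functions, we know of no earlier bound better than $O(K^{-1/d})$.

Arthur & Vassilvitskii (2007) introduced k-means++, and Aggarwal et al. (2009) analyzed it with extra centers. Those results bound the Euclidean distortion, which again yields only $O(K^{-1/d})$ for decisions. We borrow three tools and prove the versions we need. Lemma 1 follows the micro-macro inequalities of Graf et al. (2008). Lemma 4 follows Aggarwal et al. (2009). Lemma 5 is a diameter-weighted form of the cap packings of Bárány & Larman (1988) and Arya et al. (2022).

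## 2 PROBLEM SETTING

Fix $d\ge4$, let $K\ge2$, and write $\mathbb B$ for the closed unit ball of $\mathbb R^d$. Cost vectors follow a distribution $P$ on $\mathbb B$, which may be the empirical distribution of a dataset. The feasible region $S$ is compact and convex, with diameter at most one. For costs of norm at most $B$ and diameter $D$, all losses scale by $BD$. Let $w^*(c)\in\arg\min_{w\in S}c^\top w$ be any measurable selection, and write $\hat c=c/\|c\|$.

The notation $\lesssim$, $\gtrsim$, $\asymp$ hides constants that depend on $d$ and, where relevant, on the parameter $\alpha$ below. In lower bounds they may also depend on $S$. Throughout,
$$\lambda:=K^{-1-2/d}.$$

### 2.1 Decision Loss

Serving instance $c$ with representative $z$ incurs the loss $\ell(z,c):=c^\top(w^*(z)-w^*(c))$. We have $0\le\ell(z,c)\le\|c\|$ and
$$\ell(z,c)\le\ell(z,c)+\ell(c,z)=(c-z)^\top\big(w^*(z)-w^*(c)\big)\le\|c-z\|.\tag{1}$$
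As in Anonymous (2027), a set $Z$ of representatives is evaluated by
$$\mathcal L(Z,c):=\min_{z\in Z}\ell(z,c),\qquad R(Z):=\mathbb E_{c\sim P}\,\mathcal L(Z,c).$$

We call $S$ *$\alpha$-strongly convex* if $c^\top(w-w^*(c))\ge\frac\alpha2\|c\|\,\|w-w^*(c)\|^2$ for all $c$ and all $w\in S$. Combining this with (1) gives
$$\ell(z,c)\le\frac{2\|c-z\|^2}{\alpha\|c\|},\qquad c\neq0.\tag{2}$$

The *DFC algorithm* alternates between assigning each instance to a representative of least loss and replacing each representative by the mean of its cluster. It never increases $R$ (Anonymous, 2027, Theorem 2). We call $Z$ a *strict fixed point* if every instance has a unique best representative, no cluster is empty, and every representative is the mean of its cluster. The algorithm does not move from such a point.

### 2.2 Two Initializations

Let $\rho_Z(c):=\min_{z\in Z}\|c-z\|$, and define the distortion $\Delta(Z):=\mathbb E_{c\sim P}\,\rho_Z(c)^2$. An *optimal k-means solution* $Z^{\rm km}$ minimizes $\Delta$ over sets of at most $K$ points.

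The *k-means++ seeds* $Z_k=\{z_1,\dots,z_k\}$ are drawn in sequence. First $z_1\sim P$. Then $z_{k+1}$ has density $\rho_{Z_k}^2/\Delta(Z_k)$ with respect to $P$, and we repeat $z_k$ if $\Delta(Z_k)=0$. Neither initialization uses $S$.

## 3 GUARANTEES FOR OPTIMAL k-MEANS

Theorem 1 bounds the loss of the baseline. The proofs for this section are in Appendix A.

**Theorem 1** (Decision loss of optimal k-means)**.** *For every $P$ and $S$,*
$$R(Z^{\rm km})\lesssim K^{-\frac{d+2}{d(d+1)}}.$$
*If $S$ is $\alpha$-strongly convex, then $R(Z^{\rm km})\lesssim K^{-2/d}$. Both bounds hold even if each instance must use the decision of its nearest center.*

Reassigning instances by decision loss does not improve these exponents. Over all convex regions, and over strongly convex regions, neither does running the DFC algorithm. Let $S_{\rm cyl}:=[-\frac12,0]\times\{w'\in\mathbb R^{d-1}:\|w'\|\le\frac14\}$.

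**Theorem 2** (Matching lower bounds)**.** *In each case below, for all large $K$, there is a finite dataset with a unique optimal k-means solution that has the stated property.*

*(a) If $S$ is any polytope with at least two vertices, then $R(Z^{\rm km})\gtrsim K^{-\frac{d+2}{d(d+1)}}$.*

*(b) If $S=S_{\rm cyl}$, the same bound holds and $Z^{\rm km}$ is a strict fixed point.*

*(c) If $S=\frac12\mathbb B$, then $R(Z^{\rm km})\gtrsim K^{-2/d}$ and $Z^{\rm km}$ is a strict fixed point.*

On the datasets in (a), two well-chosen decisions have zero loss. In (b), the cylinder can be replaced by a polytope with $2K$ vertices.

## 4 GUARANTEES FOR k-MEANS++ SEEDS

We analyze the seeds through sets whose members can serve one another.

**Definition 1** (Weighted cover)**.** *For $0<t<1$, a $t$-cover is a finite family of Borel sets $A$ that covers $\{c:t<\|c\|\le1\}$, together with radii $r_A>0$, such that*
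$$\ell(z,c)\le t\quad\text{whenever } c\in A \text{ and either } z\in A \text{ or } \|z-c\|<r_A.$$
*Its weight is $\sum_Ar_A^{-2}$.*

A badly served instance in $A$ is at distance at least $r_A$ from every seed, so it attracts new seeds. One seed in $A$ then serves all of $A$. Proposition 1 makes this quantitative, and Proposition 2 supplies the covers. The proofs for this section are in Appendix B.

**Proposition 1** (Mass left unserved)**.** *If there is a $t$-cover of weight $W$, then*
$$\mathbb E\,P\{c:\mathcal L(Z_K,c)>t\}\lesssim\lambda W.$$

**Proposition 2** (Covers of small weight)**.** *Every $S$ has a $t$-cover of weight $\lesssim t^{-(d+2)/2}$. An $\alpha$-strongly convex $S$ has one of weight $\lesssim t^{-(d+1)/2}$. A polytope with $M$ nonempty faces has one of weight at most $Mt^{-2}$.*

**Theorem 3** (Decision loss of the seeds)**.** *For every $P$,*
$$\mathbb E\,R(Z_K)\lesssim\begin{cases}\sqrt M\,K^{-\frac12-\frac1d}&\text{if $S$ is a polytope with $M$ nonempty faces},\\ K^{-2/d}&\text{for every } S,\\ K^{-\frac{2(d+2)}{d(d+1)}}&\text{if $S$ is $\alpha$-strongly convex}.\end{cases}$$
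*For all large $K$, these orders in $K$ are attained by suitable distributions $P$. They are attained, respectively, for every polytope with at least two vertices, for $S_{\rm cyl}$, and for $\frac12\mathbb B$.*

Thus the seeds achieve on every feasible region the rate that optimal k-means guarantees on a ball. By monotonicity, the upper bounds also hold for the DFC algorithm started from the seeds. For a fixed polytope, the exponent is $(d+1)/2$ times that of optimal k-means. For example, the shortest-path problem of Anonymous (2027) has $d=12$, where the two exponents are about $0.583$ and $0.090$.

## 5 EFFECT OF LLOYD'S ITERATIONS

In practice, k-means is usually solved by seeding and then running the iterations of Lloyd (1982). Each iteration moves every center to the mean of its Euclidean cell and does not increase $\Delta$. Theorem 4 shows that the lower bound of Theorem 2(a) is not an artifact of exact optimization. Its proof is in Appendix C.

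**Theorem 4** (Refinement can erase the advantage)**.** *Let $S$ be a polytope with at least two vertices. For all large $K$, there is a distribution $P$ with the following property. With probability $1-o(1)$ over the seeds, all but finitely many Lloyd iterates $Z$ started from $Z_K$ satisfy*
$$R(Z)\gtrsim K^{-\frac{d+2}{d(d+1)}}\big/\log^2K.$$

By Theorem 3, the same seeds had expected loss $O(K^{-1/2-1/d})$ before refinement.

## 6 CONCLUSION

We determined the worst-case decision loss of optimal k-means and of k-means++ seeding for polyhedral, strongly convex, and general convex feasible regions. For a worst-case guarantee, the DFC algorithm should be started from the seeds rather than from an optimized k-means solution. Running both starts and keeping the better result preserves that guarantee.

The results are for fixed dimension, and the hard distributions depend on $K$, so they do not rank the two starts on a given dataset. One gap remains. For seeding followed by Lloyd's iterations, we have the lower bound of Theorem 4 but only the upper bound $O(K^{-1/d})$ that follows from (1) and Lemma 4.

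## A PROOFS OF THE GUARANTEES FOR OPTIMAL k-MEANS

Translating $S$ does not change the loss, so we assume $0\in S$. Then $h(c):=\max_{w\in S}(-c^\top w)$ is convex and 1-Lipschitz, and $g(c):=-w^*(c)$ is a subgradient of $h$ at $c$. We write $B(x,r)$ for a Euclidean ball and use the identity
$$\int_0^\infty\min\{1,bt^{-q}\}\,dt=\frac q{q-1}\,b^{1/q},\qquad q>1.\tag{3}$$

### A.1 Upper Bounds

Write $\rho=\rho_{Z^{\rm km}}$, and let $z(c)$ be a nearest center to $c$. In an optimal solution, a center whose cell has positive mass is the mean of that cell and therefore lies in $\mathbb B$. In particular, $\rho\le2$ on $\mathbb B$.

**Lemma 1.** *If $Q$ has diameter at most $r/2$, then $P(Q\cap\{\rho\ge r\})\lesssim\lambda r^{-2}$.*

*Proof.* Let $\Delta_k$ be the optimal distortion with at most $k$ centers. Adding a point of $Q$ to $Z^{\rm km}$ lowers $\rho^2$ by at least $3r^2/4$ on $Q\cap\{\rho\ge r\}$. It therefore suffices to show that $\Delta_K-\Delta_{K+1}\lesssim\lambda$.

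Take an optimal solution for $K+1$ and discard the centers whose cells have mass zero. If at most $K$ remain, the difference is zero. Otherwise, let $p_j$ be the mass of cell $j$, and let $s_j$ be the distance from its center to the nearest other center.

The open balls of radii $s_j/2$ around the centers are disjoint and lie in $2\mathbb B$. Hence $\sum_j\big(p_j+(s_j/4)^d\big)\le2$, and some $j$ satisfies both $p_j\le2/K$ and $s_j\le4(2/K)^{1/d}$. Center $j$ is the mean of its cell, so handing that cell to the nearest other center raises the cost by exactly $p_js_j^2\lesssim\lambda$. □

**Lemma 2.** *For $s>0$, let $\delta_s(x):=\sum_{i=1}^d\big[h(x+se_i)+h(x-se_i)-2h(x)\big]\ge 0$. Then $\int_{[-2,2]^d}\delta_s\lesssim s^2$. Moreover, $\ell(z,c)\le4\delta_s(x)$ whenever $z$ and $c$ are within $s/(2\sqrt d)$ of $x$.*

*Proof.* Let $\varphi$ be the restriction of $h$ to a line parallel to an axis, and put $\psi(y)=\varphi(y+s)-\varphi(y)$. Then $|\psi|\le s$, and
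$$\int_{-2}^2\big(\psi(y)-\psi(y-s)\big)\,dy=\int_{2-s}^2\psi-\int_{-2-s}^{-2}\psi\le2s^2.$$
Integrating over the other coordinates and summing over axes proves the first claim.

The function $\tilde h(y)=h(y)-h(x)-g(x)^\top(y-x)$ is convex and nonnegative. It is at most $\delta_s(x)$ at the points $x\pm se_i$, and hence on their convex hull, which contains $B(x,s/\sqrt d)$. For $y\in\{z,c\}$, take a step of length $s/(2\sqrt d)$ from $y$ along the subgradient $g(y)-g(x)$ of $\tilde h$. This shows that $\|g(y)-g(x)\|\le2\sqrt d\,\delta_s(x)/s$. By (1),
$$\ell(z,c)\le\|c-z\|\,\|g(c)-g(z)\|\le4\delta_s(x).\qquad\square$$

*Proof of Theorem 1.* Fix $r\le2$ and put $s=6\sqrt d\,r$. If $r\le\rho(c)<2r$, Lemma 2 gives $\ell(z(c),c)\le4\delta_s(x)$ for every $x\in B(c,r/4)$. Average over $x$, exchange the integrals, and apply Lemmas 1 and 2:
$$\mathbb E\big[\ell(z(c),c);\,r\le\rho<2r\big]\lesssim r^{-d}\int_{[-2,2]^d}\delta_s(x)\,P\big(B(x,r/4)\cap\{\rho\ge r\}\big)\,dx\lesssim\lambda r^{-d}.\tag{4}$$
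Let $r_0=\lambda^{1/(d+1)}$. By (1), instances with $\rho<r_0$ contribute at most $r_0$. Summing (4) over $r=r_0,2r_0,4r_0,\dots$ contributes $\lesssim\lambda r_0^{-d}=r_0$. This proves the first bound.

Now let $S$ be $\alpha$-strongly convex, where we may assume $\alpha\le1$. Suppose that $s/2<\|c\|\le s$ and $\ell(z(c),c)>t$. Then $s>t$, and (2) gives $\rho(c)\ge r:=\sqrt{\alpha ts}/2$. Since $r\le s$, the ball $s\mathbb B$ is covered by $\lesssim(s/r)^d$ sets of diameter $r/2$. By Lemma 1, such instances have mass
$$\lesssim\lambda s^dr^{-d-2}\lesssim\lambda s^{(d-2)/2}t^{-(d+2)/2}.$$
Summing over $s=1,\frac12,\frac14,\dots$ and applying (3) bounds the expected loss by a constant times $\lambda^{2/(d+2)}=K^{-2/d}$. □

**Consequences for weak error.** The proof of (4) works in every dimension and for every convex 1-Lipschitz $h$, with $\ell$ replaced by the Bregman divergence of $h$. Since centers are means, it gives
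$$0\le\mathbb Eh(c)-\mathbb Eh(z(c))\lesssim K^{-\frac{d+2}{d(d+1)}}.$$
If $P$ has a density bounded by $f_{\max}$, the middle term of (4) is also $\lesssim f_{\max}r^2$. Summing the smaller of the two bounds over all dyadic $r$ then gives weak error $\lesssim f_{\max}^{d/(d+2)}K^{-2/d}$.

### A.2 Lower Bounds

**Lemma 3.** *Let $P$ consist of $K$ groups. Group $j$ has mass $p_j$, split equally between the points $m_j\pm y_j$, where $r_j=\|y_j\|$ may be zero. Suppose that the open balls $B(m_j,\sigma_j)$ are disjoint, that $r_j\le\sigma_j/4$, and that $p_i\sigma_i^2>2p_jr_j^2$ for all $i,j$. Then $\{m_1,\dots,m_K\}$ is the unique optimal k-means solution.*

*Proof.* Given at most $K$ centers, define the excess of group $j$ as its distortion minus $p_jr_j^2$.

- If its ball contains no center, the excess is at least $p_j(\frac9{16}-\frac1{16})\sigma_j^2=p_j\sigma_j^2/2$.
- If its ball contains exactly one center $z$, the excess is $p_j\|z-m_j\|^2$ when both points use $z$. Otherwise it is at least $p_j(\frac9{32}-\frac1{16})\sigma_j^2>0$.
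- If its ball contains several centers, the excess is at least $-p_jr_j^2$.

There are at least as many balls of the first kind as of the third. The total excess is therefore positive unless each ball contains exactly one center, located at $m_j$. □

**Local geometry of a polytope.** Let $[v,v']$ be an edge of $S$, and put $\nu=(v-v')/\|v-v'\|$. We call $\nu^\top c$ the *height* of $c$. Choose $c_0$ with $\|c_0\|\le\frac12$ whose optimal face is this edge, so that $c_0$ has height zero. Choose $a\in(0,\frac1{32}]$ such that no other vertex is optimal anywhere in $B(c_0,8a)$.

Within this ball, $v$ is the unique optimum at negative height and $v'$ is the unique optimum at positive height. If $c$ and all representatives lie in the ball, and all representatives have negative height, then
$$\mathcal L(Z,c)=\|v-v'\|\max\{\nu^\top c,0\}.\tag{5}$$
We use the disc $\Sigma:=B(c_0,a)\cap\nu^\perp$ and the ball $F:=B(c_0-6a\nu,a)$.

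**Losses for the cylinder and the ball.** Write $c=(c_1,c')$. Whenever $z_1\ne0$ in the first formula and all normalized vectors are defined,
$$\ell_{\rm cyl}(z,c)=\tfrac12|c_1|\,\mathbb I\{c_1z_1<0\}+\tfrac18\|c'\|\,\|\widehat{c'}-\widehat{z'}\|^2,\qquad\ell_{\rm ball}(z,c)=\tfrac14\|c\|\,\|\hat c-\hat z\|^2.\tag{6}$$

*Proof of Theorem 2.* Below, $\eta>0$ is a sufficiently small constant. All masses are rational, so each $P$ is the empirical distribution of a dataset with repetitions.

(a) Let $r=\eta\lambda^{1/(d+1)}$. Choose $n\asymp r^{-(d-1)}$ points $x_j\in\Sigma$ that are $9r$-separated. Since $(d+2)(d-1)<d(d+1)$, we have $n=o(K)$. Form $n$ groups with
$$m_j=x_j-\tfrac r2\nu,\qquad y_j=r\nu,\qquad\sigma_j=4r,\qquad p_j=\tfrac1{2n}.$$
Spread the remaining mass equally over $K-n$ points of $F$ that are $3\sigma$-separated, where $\sigma\asymp K^{-1/d}$. Treat each as a group with $r_j=0$ and $\sigma_j=\sigma$.

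The groups in $F$ have $p_i\sigma_i^2\gtrsim\lambda$. The others have $p_jr_j^2\asymp\eta^{d+1}\lambda$ and $p_j\sigma_j^2=16p_jr_j^2$. Lemma 3 therefore applies. Every $m_j$ has negative height, while one quarter of the mass has height $r/2$. By (5), $R(Z^{\rm km})=\|v-v'\|\,r/8$.

(b) Use the same construction with $\nu=e_1$, $c_0=e_2/2$ and $a=\frac1{32}$. Shift the groups slightly in the last $d-1$ coordinates so that the $K$ directions $\widehat{m_j'}$ are distinct. Lemma 3 still applies.

For each instance, the first term of $\ell_{\rm cyl}$ is the same for all centers. The second term vanishes only for the instance's own center. Thus $Z^{\rm km}$ is a strict fixed point, and its loss is $r/16$. Replacing the second factor of $S_{\rm cyl}$ by the convex hull of the points $-\widehat{m'_j}/4$ changes none of the decisions involved.

(c) Let $r=\eta K^{-1/d}$. Consider the points $s(\sin\theta,\omega\cos\theta)$ with radius $s\in[\frac12,\frac34]$, latitude $\theta\in[0,1]\cap20r\mathbb Z$, and longitude $\omega$ a unit vector of $\mathbb R^{d-1}$. Each latitude contains $\gtrsim r^{-(d-1)}$ points that are $9r$-separated. Points at different latitudes are at distance at least $\sin(10r)\ge9r$.

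We can therefore select $K$ such points $m_j$ that are $9r$-separated. Perturb their longitudes so that these are distinct, keeping the points $8r$-separated. Put
$$y_j=r(\cos\theta_j,-\omega_j\sin\theta_j),\qquad\sigma_j=4r,\qquad p_j=1/K.$$
By Lemma 3, $Z^{\rm km}=\{m_j\}$.

The instances $m_j\pm y_j$ have longitude $\omega_j$ and latitudes $\theta_j\pm\phi_j$, where $\phi_j=\arctan(r/s_j)\in[r,2r]$. Their angle to $m_j$ is $\phi_j$. Their angle to any other center at latitude $\theta_j$ is strictly larger, because the longitudes differ. Their angle to a center at another latitude is at least $18r$. By (6), $Z^{\rm km}$ is a strict fixed point with loss $\gtrsim r^2$. □

## B PROOFS OF THE GUARANTEES FOR THE SEEDS

### B.1 From Covers to Decision Loss

**Lemma 4.** *With probability at least $1-\exp(-(k-1)/8)$, we have $\Delta(Z_k)\lesssim k^{-2/d}$. Consequently, $\mathbb E\,\Delta(Z_k)\lesssim k^{-2/d}$.*

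*Proof.* Since $\Delta(Z_k)\le4$, we may assume that $k$ is large enough that $r:=3(4/(k-1))^{1/d}\le1$. Call a step *long* if the new seed is at distance at least $r$ from all earlier seeds. By a volume comparison, there are at most $(3/r)^d=(k-1)/4$ long steps.

While the distortion is at least $2r^2$, each step is long with conditional probability at least $1/2$. Hence, by Hoeffding's inequality,
$$\Pr\{\Delta(Z_k)\ge2r^2\}\le\Pr\{\mathrm{Bin}(k-1,\tfrac12)\le(k-1)/4\}\le\exp(-(k-1)/8).\qquad\square$$

*Proof of Proposition 1.* The sets $U_k=\{c\in\mathbb B:\mathcal L(Z_k,c)>t\}$ decrease with $k$ and lie in $\{\|c\|>t\}$. Fix $A$ in the cover. Let $q_k$ be the probability that $z_{k+1}\in A\cap U_k$, given the first $k$ seeds. This event occurs for at most one $k$, because afterwards $A\cap U_{k+1}$ is empty.

On $A\cap U_k$ we have $\rho_{Z_k}\ge r_A$. With $k_0=\lceil K/2\rceil$, every $k$ with $k_0\le k<K$ therefore satisfies
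$$r_A^2\,P(A\cap U_K)\le\int_{A\cap U_k}\rho_{Z_k}^2\,dP=\Delta(Z_k)\,q_k\le\Delta(Z_{k_0})\,q_k.$$
Given the first $k_0$ seeds, the sum of these $q_k$ has expectation at most one. Thus
$$(K-k_0)\,r_A^2\,\mathbb E\,P(A\cap U_K)\le\mathbb E\,\Delta(Z_{k_0})\lesssim K^{-2/d}.$$
Divide by $(K-k_0)r_A^2$ and sum over $A$. □

### B.2 Construction of the Covers

Let $T=\mathbb B-S$, so that $\mathbb B\subseteq T\subseteq2\mathbb B$. Fix $\tau\in(0,1]$. For a unit vector $u$, define a slack function, a cap, and its diameter by
$$s_u(x):=\max_{x'\in T}u^\top x'-u^\top x,\qquad C_u:=\{x\in T:s_u(x)\le\tau\},\qquad\gamma_u:=\operatorname{diam}C_u\le3.$$
The cap defines a norm,
$$\|y\|_u:=\tau^{-1}\max_{x,x'\in C_u}y^\top(x-x')\le\gamma_u\|y\|/\tau,$$
and $\|u\|_u=1$.

Let $x_0$ maximize $u^\top x$ over $T$. Shrinking any $x\in T$ toward $x_0$ until it enters $C_u$ shows that
$$|y^\top(x-x_0)|\le\|y\|_u\max\{\tau,s_u(x)\}.\tag{7}$$

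**Nearby vectors share decisions.** Suppose that $\|z-u\|_u<1$, so that $z\ne0$. If $w$ is any optimal decision for $z$, then $x=\hat z-w$ maximizes $z^\top x$ over $T$. By (7),
$$s_u(x)\le(z-u)^\top(x-x_0)<\max\{\tau,s_u(x)\},$$
and hence $x\in C_u$. If also $\|c-u\|_u<1$, then likewise $x'=\hat c-w^*(c)\in C_u$. Therefore
$$c^\top(w-w^*(c))\le c^\top(x'-x)\le(c-z)^\top(x'-x)\le\tau\|c-z\|_u\le2\tau.\tag{8}$$

**Lemma 5.** *There is a finite set $\mathcal N_\tau$ of unit vectors such that the sets $\{y:\|y-u\|_u\le\frac12\}$, $u\in\mathcal N_\tau$, cover the unit sphere and*
$$\sum_{u\in\mathcal N_\tau}\gamma_u\lesssim\tau^{1-d/2}.$$

*Proof.* Repeatedly select a unit vector that is not yet covered. The selected vectors are $\tau/6$-separated in the Euclidean norm, so the process stops. If $u$ is selected before $u'$, then $\|u'-u\|_u>\frac12$. We bound the sum by packing parts of the caps into a thin layer of $T$.

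*Volume of a cap.* The set $C_u$ contains a translate of $\{b\in\mathbb B:u^\top b\ge1-\tau\}$. It therefore contains an ellipsoid with one semi-axis $\tau/4$ and $d-1$ semi-axes $\sqrt\tau/2$. The affine map taking this ellipsoid to a unit ball stretches every distance by at least $2/\sqrt\tau$. A convex set containing a unit ball has volume at least a constant times its diameter. Hence
$$\operatorname{vol}C_u\gtrsim\frac{\gamma_u}{\sqrt\tau}\,\tau^{(d+1)/2}=\gamma_u\tau^{d/2}.$$

*Bounded overlap.* By John's ellipsoid theorem, there are a point $x_u$ and an origin-centered ellipsoid $E_u$ with $x_u+E_u\subseteq C_u\subseteq x_u+dE_u$. Call $x_u+\frac12E_u$ the *core* of $C_u$. Its volume is at least $(2d)^{-d}\operatorname{vol}C_u$.

Suppose that the cores of $C_u$ and $C_v$ share a point $x$. For $y\in E_v$, both points $x\pm y/2$ lie in $T$, where $s_u\ge0$. Since $s_u(x)\le\tau$, it follows that $|u^\top y|\le2\tau$. As $C_v-C_v\subseteq2dE_v$, we obtain $\|u\|_v\le4d$. Because $x\in C_v$, this gives $s_u\le(4d+1)\tau$ on $C_v$. Then (7) yields $\|\cdot\|_v\le10d\,\|\cdot\|_u$. The same holds with $u$ and $v$ exchanged.

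Now fix $x$ and one selected $v$ whose core contains $x$. In the norm $\|\cdot\|_v$, all selected vectors whose cores contain $x$ have length at most $4d$ and are $1/(20d)$-separated. Their number is therefore bounded in terms of $d$.

*Packing.* Since $\mathbb B\subseteq T$, no cap meets the interior of $(1-\tau)T$. All cores thus lie in a set of volume $\lesssim\tau$. Bounded overlap gives $\sum_u\gamma_u\tau^{d/2}\lesssim\tau$. □

*Proof of Proposition 2.* For a polytope, group the cost vectors by their optimal face and take $r_A=t$. Vectors in one group serve each other with zero loss, and (1) verifies the condition on the radius.

For general $S$, consider each $s\in\{1,\frac12,\frac14,\dots\}$ with $s>t$, and put $\tau=t/(2s)$. For each $u\in\mathcal N_\tau$, define
$$A=\{c:\ s/2<\|c\|\le s,\ \|\hat c-u\|_u\le\tfrac12\},\qquad r_A=\frac t{8\gamma_u}.$$
These sets cover $\{t<\|c\|\le1\}$. Let $c\in A$. If $z\in A$, apply (8) to $\hat z$ and $\hat c$ with $w=w^*(z)$. This gives $\ell(z,c)\le2\tau\|c\|\le t$. If instead $\|z-c\|<r_A$, then
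$$\Big\|\frac z{\|c\|}-\hat c\Big\|_u<\frac{\gamma_u}\tau\cdot\frac{2r_A}s=\frac12.$$
Applying (8) to $z/\|c\|$ and $\hat c$ again gives $\ell(z,c)\le t$.

The weight of this cover is $64t^{-2}\sum_s\sum_u\gamma_u^2$. By Lemma 5 and $\gamma_u\le3$, it is
$$\lesssim t^{-2}\sum_s(s/t)^{(d-2)/2}\lesssim t^{-(d+2)/2}.$$

Finally, let $S$ be $\alpha$-strongly convex. For $b\in\mathbb B$ and $w\in S$,
$$s_u(b-w)=(1-u^\top b)+u^\top(w-w^*(u))\ge\tfrac12\|b-u\|^2+\tfrac\alpha2\|w-w^*(u)\|^2.$$
Hence $\gamma_u\lesssim\sqrt\tau$. Since $d\ge4$, the weight is $\lesssim t^{-2}\sum_s(s/t)^{(d-3)/2}\lesssim t^{-(d+1)/2}$. □

### B.3 Sharp Rates

*Proof of Theorem 3.* Propositions 1 and 2 bound the tail of the loss. Applying (3) with $q=2$, $q=(d+2)/2$ and $q=(d+1)/2$ gives the upper bounds $\sqrt{M\lambda}$, $\lambda^{2/(d+2)}$ and $\lambda^{2/(d+1)}$, as claimed.

For the lower bounds, let half of $P$ be uniform on a fixed ball $F$. Divide the other half equally among $n$ disjoint groups outside $F$, each of diameter at most $2r$. Any $K$ balls of radius $(2K)^{-1/d}$ times that of $F$ cover at most half of $F$. Thus $\Delta(Z_k)\gtrsim K^{-2/d}$ for all $k\le K$. At each step, a group that already has a seed receives another with conditional probability at most
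$$\frac{4r^2/(2n)}{\Delta(Z_k)}\lesssim\frac1K\cdot\frac{r^2}{n\lambda}.\tag{9}$$

In each case below, a group is a pair of equally likely points. We choose the constant $\eta$ small enough that, by (9), any given pair receives two seeds with probability at most $1/4$.

*Polytope.* Use $F$, $c_0$ and $\nu$ from Appendix A.2. Take the single pair $c_0\pm r\nu$, with $r=\eta\sqrt\lambda$. Until the pair is seeded, all seeds lie in $F$. The distances of its two points from those seeds are at least $4a$ and differ by at most $2r$. For large $K$, the pair therefore receives its first seed at the upper point with probability at most $2/3$. With probability at least $1/12$, all $K$ seeds have negative height. In that event (5) gives $R(Z_K)=\|v-v'\|\,r/4$.

*Cylinder.* Let $F=B(-e_d/2,\frac14)$ and $r=\eta\lambda^{2/(d+2)}$. Choose $n\asymp r^{-(d-2)/2}$ unit vectors $\omega_j\in\mathbb R^{d-1}$ that are $\sqrt r$-separated and have nonnegative last coordinate. Use the pairs $(\pm r,\omega_j/2)$. By (6), each of these points has loss at least $r/16$ when served by any other point of the support. Each pair contains an unseeded point with probability at least $3/4$, so $\mathbb E\,R(Z_K)\gtrsim r$.

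*Ball.* Use the same $F$ and let $r=\eta\lambda^{1/(d+1)}$. Choose $n\asymp r^{-(d-1)}$ pairs of unit vectors with nonnegative last coordinate, such that each pair has diameter $r$ and all $2n$ points are $r$-separated. By (6), an unseeded point has loss at least $r^2/4$. Hence $\mathbb E\,R(Z_K)\gtrsim r^2$. □

**The benchmark in Table 1.** For completeness, we recover the classical rate. Since $\gamma_u\ge\sqrt\tau$, Lemma 5 gives $|\mathcal N_\tau|\lesssim\tau^{-(d-1)/2}$. By (8), the representatives $\mathcal N_\tau$ serve every instance with loss at most $2\tau$. The optimal DFC loss is therefore $\lesssim K^{-2/(d-1)}$.

Conversely, let $S=\frac12\mathbb B$ and let $P$ be uniform on the unit sphere. Any $K$ spherical caps of radius $\eta K^{-1/(d-1)}$ cover at most half of the sphere, so (6) gives a matching lower bound.

## C PROOF FOR LLOYD'S ITERATIONS

*Proof of Theorem 4.* Use $\Sigma$, $F$, $a$ and $\nu$ from Appendix A.2. Let $r=(\Gamma\lambda\log K)^{1/(d+1)}$, where $\Gamma$ is a large constant. Choose $n\asymp r^{-(d-1)}$ points $x_j\in\Sigma$ that are $4r$-separated. For large $K$, we have $n\le K$ and $r^2/(n\lambda)\asymp\Gamma\log K$.

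Let half of $P$ be uniform on $F$. Let the other half be uniform on the segments
$$I_j=\{x_j+y\nu:\ b-r\le y\le b\},\qquad b=\frac r{4k_*},$$
where the integer $k_*\ge1$ is fixed below. The seeding estimates hold uniformly in $b\in[0,r]$.

**Every piece receives a seed.** By Lemma 4, with probability $1-o(1)$ we have $\Delta(Z_{\lceil K/2\rceil})\lesssim K^{-2/d}$. Condition on first $\lceil K/2\rceil$ seeds with this property. Then $F$ contains a seed, since otherwise the distortion would be at least $8a^2$.

An unseeded segment is at distance at least $4r$ from all seeds. Each later step therefore seeds it with probability $\gtrsim r^2K^{2/d}/n\asymp\Gamma(\log K)/K$. For large $\Gamma$, it stays unseeded with probability at most $K^{-2}$. A union bound covers all segments.

**No segment receives many seeds.** By (9), the number of seeds on a segment beyond the first is stochastically dominated by a binomial variable with mean $O(\Gamma\log K)$. By the Chernoff bound, we can fix $k_*=O(\log K)$ such that a segment has more than $k_*$ seeds with probability at most $K^{-2}$. Thus, with probability $1-o(1)$, the ball $F$ has a seed and each segment has between $1$ and $k_*$ distinct seeds. We work on this event.

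**The iterations leave no center at positive height.** Each of the pieces $F,I_1,\dots,I_n$ is convex, and its diameter is smaller than its distance to any other piece. By induction, every point is assigned to a center in its own piece, and every center stays in its piece. In particular, the centers in $F$ always have negative height.

Consider a segment with $k$ centers. Let $b-r=y_0<y_1<\dots<y_k=b$ be the heights of its cell boundaries. Lloyd's step moves each center to the midpoint of its cell, so the interior boundaries evolve by
$$y_i\leftarrow\tfrac14(y_{i-1}+2y_i+y_{i+1}).$$
Their deviation from equal spacing is multiplied by a symmetric matrix with eigenvalues $\cos^2(\pi i/(2k))<1$, for $1\le i<k$. The cells therefore converge to equal length. The height of the top center converges to
$$b-\frac r{2k}\le\frac r{4k_*}-\frac r{2k_*}<0.$$

From some iteration onward, all centers thus have negative height. By (5), each such iterate $Z$ satisfies
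$$R(Z)=\frac{\|v-v'\|}{2r}\int_0^by\,dy=\frac{\|v-v'\|\,r}{64k_*^2}\gtrsim\frac{\lambda^{1/(d+1)}}{\log^2K}.\qquad\square$$
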